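# Near-Minimal Residuals Cost $k^2/2$ Scalar Products in Coordinate-Free Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider methods for $Ax=b$ which build all their vectors from $b$, by linear combinations and products with $A$ or $A^*$, and inspect them only through scalar products. Arithmetic is exact, the coefficients may be random, and the number of products is bounded independently of the dimension. We show that coming within any fixed factor of the $k$th GMRES residual on every system takes at least $k(k+1)/2-2$ scalar products. If only $s$ vectors are kept, it takes about $k^2/(2s)$ products. Both bounds are asymptotically attained, the second for $1\ll s\ll k$. For methods that do not use $A^*$, the bounds persist when $A+A^*$ is positive definite, and, up to a factor of order $\log^2k$, when $A$ has condition number 2.

## 1. DERIVATION OF THE PROBLEM

In this note we determine how much of the work and storage of GMRES is unavoidable.

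Let $A$ be a real nonsingular matrix, and start from $x_0=0$. After $k$ steps the residual of GMRES [15] has length

$$g_k(A,b)=\min\{|q(A)b| : \deg q\le k,\ q(0)=1\}.\tag{1.1}$$

Here $|\cdot|$ is the Euclidean or the spectral norm. To get there, GMRES stores about $k$ vectors and computes about $k^2/2$ scalar products.

Eirola and Nevanlinna [6] accelerate a stationary iteration by rank-one updates of an approximate inverse, and one variant of their scheme reproduces GMRES. Their cost per step also grows with $k$. They therefore suggest discarding vectors, and they compare the scheme with BCG and CGS, whose cost per step is fixed. We ask whether some discarding rule, or any other device, can guarantee

$$|b-Ax|\le C\,g_k(A,b)\tag{1.2}$$

at an essentially lower cost.

The scheme of [6] is unitarily invariant, and its implementation touches vectors in only three ways. We take these as a definition. A *method* starts with the vector $b$ and may

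(i) multiply an available vector by $A$ (a *product*);

(ii) form a linear combination of available vectors;

(iii) compute the scalar product of two available vectors.

After finitely many operations it returns an available vector $x$. All decisions and coefficients are arbitrary Borel functions of the scalar products obtained so far and of a random seed independent of the system. Scalar work and scalar storage are free, and arithmetic is exact.

Such a method is *one-sided*. A *two-sided* method may also use $A^*$ in (i). A method *with $T$ products and $t$ scalar products* never exceeds these numbers. It *keeps $s$ vectors* if at most $s$ vectors, $b$ included, are available at any time. Results may overwrite operands.

The definition covers the scheme of [6] with $H_0=I$ and any truncation based on scalar products. It also covers restarted, deflated and hybrid GMRES, methods for the normal equations, and BCG, CGS and QMR with shadow residual $b$. We do not require $x$ to lie in the $k$th Krylov space, and $T$ may be much larger than $k$.

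We shall prove that (1.2), if it holds for every system, forces

$$t\ge \tfrac12k(k+1)-2,\qquad sT\ge \tfrac12k(k+1)-3,\tag{1.3}$$

whatever $C$ is. On our main examples GMRES converges in $k$ steps, while a method with a smaller budget has a definite probability of making almost no progress. Section 3 shows that (1.3) is asymptotically sharp and discusses the limits of the model.

The classical obstruction is the theorem of Faber and Manteuffel [7]; see also [1, 9]. It concerns exact optimality and recurrences of a prescribed form. It leaves open whether a short recurrence can be *nearly* optimal, the question of Chapter 6 of Greenbaum's book [8]. For the methods above, (1.3) gives a negative answer. The lower bounds in [2, 5, 11] count products alone, with unrestricted storage, so they do not separate GMRES from cheaper iterations.

Closer to our key lemma are Rabin's quadratic bound for solving linear equations exactly by scalar products [12] and a quadratic bound for bilinear queries over finite fields [3]. We need a bound that holds over the reals, for approximate answers, for randomized methods and for positive semidefinite data. We obtain it from the convex cells of a decision tree, a viewpoint used by Rademacher and Vempala [13]. The use of a shift with vector entries as a universal operator goes back to Rota [14].

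## 2. BASIC BOUNDS

For $m\ge3$ put

$$N_m=\frac{m(m+1)}2-1,\qquad P_m(t)=\frac15\Big(1-\frac{t+1}{N_m}\Big).$$

In the three theorems below the matrix is fixed and may be known to the designer of the method. Probabilities are taken over $b$ and the seed.

**THEOREM 2.1.** *Let $k,T\ge1$, $\kappa>1$ and $0<\delta\le\frac12$. Put*

$$p=\left\lceil\frac{\log\big((5k)^8\delta^{-3}\big)}{\log\kappa}\right\rceil,\qquad m=\lfloor k/p\rfloor,$$

*and assume $m\ge3$. There are a matrix $A$ of order $(2T+2k+3)(m+1)$ with condition number $\kappa$, and a random vector $b\neq0$, such that:*

(a) *$g_k(A,b)\le\delta|b|$ always.*

(b) *Every one-sided method with $T$ products and $t$ scalar products has*

$$|b-Ax|\ge(1-\delta)|b|$$

*with probability at least $P_m(t)$.*

*In particular $m=k$ when $\kappa\ge(5k)^8\delta^{-3}$.*

*Proof.* We hide a nearly singular matrix $G$ in the Krylov sequence, so that reducing the residual amounts to finding an approximate null vector of $G$.

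Write $N=N_m$. We may assume $D:=N-t-1\ge1$. Let $\mathcal K$ be the set of real symmetric positive semidefinite $m\times m$ matrices of trace one. It is a convex body of dimension $N$. Let $\lambda(G)$ be the smallest eigenvalue of $G$, and put $\alpha=1/(20Nm)$.

**LEMMA.** *Let $G$ be uniformly distributed in $\mathcal K$. Suppose a procedure, possibly randomized, evaluates at most $t$ adaptively chosen real affine functions of $G$ and returns $c\in\mathbf R^m$. Then for $0<\beta\le\alpha$*

$$\Pr\big(c^*Gc\ge\alpha|c|^2\ \big|\ \lambda(G)\le\beta\big)\ge\frac{2D}{9N}.$$

*Proof.* We first record two facts. For $0\le y<1/m$, the part of $\mathcal K$ where $\lambda\ge y$ is $yI+(1-my)\mathcal K$. Hence

$$\Pr(\lambda(G)\le y)=1-(1-my)^N\le Nmy.\tag{2.1}$$

Next let $X$ be a standard Gaussian $m\times(m+1)$ matrix. The Wishart matrix $W=XX^*$ has density proportional to $\exp(-\frac12\operatorname{tr}W)$ on the positive semidefinite cone. Thus $W/\operatorname{tr}W$ is uniform in $\mathcal K$ and independent of $\operatorname{tr}W$. We have $\mathbf E|X|\le\sqrt m+\sqrt{m+1}$ (see [4]), and $\operatorname{Var}|X|\le1$ by the Gaussian Poincaré inequality. Therefore

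$$\mathbf E|G|=\frac{\mathbf E|X|^2}{m(m+1)}\le\frac{4m+3}{m(m+1)}\le\frac4m.\tag{2.2}$$

It suffices to prove the lemma for each value of the seed. Let the procedure evaluate $c^*Gc$ at the end.

We may assume that it makes exactly $t+1$ evaluations, whose linear parts are orthonormal in the space of symmetric matrices of trace zero. Indeed, replace each linear part by its normalized component orthogonal to the earlier ones. If that component vanishes, or the procedure has stopped, use any new orthogonal direction. The original answers can be recovered from the new ones.

The matrices giving one sequence of answers form a *cell*, which is the intersection of $\mathcal K$ with an affine subspace of dimension $D$. By Fubini's theorem and induction on the number of evaluations, $G$ is, given the answers, uniformly distributed in its cell.

Both $c$ and $c^*Gc$ are constant on a cell. Call the cell *bad* if $c^*Gc\ge\alpha|c|^2$ on it. The cell of $G$ is bad whenever $\lambda(G)\ge\alpha$, so by (2.1)

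$$\Pr(\text{bad})\ge\tfrac{19}{20}.\tag{2.3}$$

We now show that every cell, bad or not, has its share of nearly singular matrices. Let $\mathcal C$ be a cell of positive $D$-dimensional volume, and let $\bar G$ be its centroid. Put $\theta=\beta/|\bar G|$, so that $\theta\le m\beta<1$. If $G\in\mathcal C$ and $\lambda(G)>\beta$, then

$$\frac{G-\theta\bar G}{1-\theta}$$

is positive semidefinite and lies in the affine hull of $\mathcal C$. It therefore lies in $\mathcal C$, that is, $G\in\theta\bar G+(1-\theta)\mathcal C$. Comparing volumes gives

$$\Pr(\lambda(G)\le\beta\mid\mathcal C)\ge1-(1-\theta)^D\ge\frac{D\theta}{1+D\theta}=\frac{D\beta}{|\bar G|+D\beta}.$$

By Jensen's inequality and (2.2), $\mathbf E|\bar G|\le4/m$. The Cauchy–Schwarz inequality now yields

$$\Pr(\text{bad},\ \lambda(G)\le\beta)\ge D\beta\;\mathbf E\,\frac{\mathbf 1_{\rm bad}}{|\bar G|+D\beta}\ge\frac{D\beta\,\Pr(\text{bad})^2}{4/m+D\beta}.$$

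Divide by $\Pr(\lambda(G)\le\beta)\le Nm\beta$, and use (2.3) and $Dm\beta\le\frac1{20}$. The conditional probability is at least $\frac{361}{1620}D/N\ge\frac29D/N$. ∎

*The distribution of $G$.* Put

$$a=\frac1{45N\sqrt m},\qquad \beta=\frac{\alpha a^2\delta^3}2,\qquad \Lambda^2=\frac1{\alpha\delta}.\tag{2.4}$$

Let $z$ be a unit eigenvector for $\lambda(G)$. Given $\lambda(G)\le\beta$, it is uniform on the sphere, up to sign. For $m\ge3$ the density of $z_1$ is at most $\sqrt{m/(2\pi)}$. So $|z_1|<a$ has conditional probability at most $a\sqrt m=1/(45N)$.

From now on $G$ is uniform in

$$\{G\in\mathcal K:\ \lambda(G)\le\beta,\ |z_1|\ge a\}.$$

Since $\frac29D-\frac1{45}\ge\frac15D$, every procedure as in the lemma satisfies

$$\Pr\big(\Lambda^2c^*Gc\ge|c|^2/\delta\big)\ge P_m(t).\tag{2.5}$$

*The system.* Let $f_0,\dots,f_m$ be the standard basis of $\mathbf R^{m+1}$, and let $G^{1/2}$ act on the span of $f_1,\dots,f_m$. Define

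$$y_0=f_0,\qquad y_1=f_0+\Lambda G^{1/2}f_1,\qquad y_j=\Lambda G^{1/2}f_j\quad(2\le j\le m).$$

Each $\langle y_j,y_l\rangle$ is an affine function of $G$, and $\sum_j|y_j|^2=\Lambda^2+2\le2\Lambda^2$. For $c_0\in\mathbf R$ and $c=(c_1,\dots,c_m)$,

$$\Big|\sum_{j=0}^mc_jy_j\Big|^2=(c_0+c_1)^2+\Lambda^2c^*Gc.\tag{2.6}$$

Let $L=T+k+1$ and $\gamma=\sqrt\kappa$. On an orthonormal basis $e_{-L},\dots,e_L$ define a weighted cyclic shift by

$$Be_h=\gamma e_{h-1}\quad(h>0),\qquad Be_h=\gamma^{-1}e_{h-1}\quad(-L<h\le0),\qquad Be_{-L}=e_L.$$

With $\omega=\gamma^{-p}$ set

$$A=B\otimes I_{m+1},\qquad b=\sum_{j=0}^m\omega^j\,e_{jp}\otimes y_j.\tag{2.7}$$

The condition number of $A$ is $\gamma^2=\kappa$. Since $N\le\frac23m^2$,

$$16/\beta\le384000\,m^8\delta^{-3}\le(5k)^8\delta^{-3}\le\kappa^p.$$

Thus $\omega^2\le\beta/16$, and

$$1\le|b|^2\le1+2\omega^2\Lambda^2\le1+\delta.\tag{2.8}$$

For $0\le l\le L$ we have

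$$A^lb=\sum_{j=0}^m\gamma^{-|jp-l|}\,e_{jp-l}\otimes y_j.\tag{2.9}$$

We call the coefficient of $e_h$ the *$h$th block* of a vector.

(a): Take $c_0=1$, $c=-z/z_1$ and $q(\zeta)=\sum_{l=0}^mc_l\zeta^{lp}$. Then $\deg q\le k$ and $q(0)=1$. By (2.9) and (2.6), the zeroth block of $q(A)b$ has squared length

$$\Lambda^2\lambda(G)/z_1^2\le\Lambda^2\beta/a^2=\delta^2/2.$$

The other nonzero blocks are $\omega^{|h|}\sum_lc_ly_{l+h}$, in position $hp$ with $h\ne0$. Here terms with an index outside $0,\dots,m$ are omitted. By the Cauchy–Schwarz inequality their squared lengths add up to at most

$$\frac{2\omega^2}{1-\omega^2}\cdot\frac2{a^2}\cdot2\Lambda^2\le\frac{16\,\omega^2\Lambda^2}{a^2}\le\frac{\delta^2}2.$$

Hence $|q(A)b|\le\delta\le\delta|b|$.

(b): Formula (2.7) defines $b$ for every $G\in\mathcal K$. Each available vector has the form $(V\otimes I)b$, where $V$ is determined by the seed and the earlier scalar products. Moreover

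$$\langle(V\otimes I)b,(V'\otimes I)b\rangle=\sum_{j,l}\omega^{j+l}\langle Ve_{jp},V'e_{lp}\rangle\langle y_j,y_l\rangle.\tag{2.10}$$

So each scalar product evaluates one known affine function of $G$.

The final residual is $q(A)b$, where $q(\zeta)=\sum_lq_l\zeta^l$ has $q_0=1$ and degree at most $T+1$. The polynomial $q$ is determined by the seed and the scalar products, so (2.5) applies to $c=(q_p,q_{2p},\dots,q_{mp})$. On the event in (2.5), the zeroth block alone gives

$$|q(A)b|^2\ge(1+c_1)^2+c_1^2/\delta\ge\frac1{1+\delta}.$$

By (2.8), $|q(A)b|\ge|b|/(1+\delta)\ge(1-\delta)|b|$. ∎

A well-conditioned system is easy when $A^*$ is available. Given bounds for the singular values, Chebyshev iteration for the normal equations needs no scalar products at all. For two-sided methods the condition number must therefore grow with $T$. The next result shows that polynomial growth is enough.

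**THEOREM 2.2.** *Under the assumptions of Theorem 2.1 there are a matrix $\hat A$ with condition number at most $160\,\kappa(T+1)^3\delta^{-2}$, and a random vector $\hat b\ne0$, such that:*

(a) *$g_k(\hat A,\hat b)\le\delta|\hat b|$ always.*

(b) *Every two-sided method with $T$ products and $t$ scalar products has $|\hat b-\hat Ax|\ge(1-\delta)^2|\hat b|$ with probability at least $P_m(t)$.*

*Proof.* Let $\mathcal T_j$ be the Chebyshev polynomials, and let $\xi_1,\dots,\xi_{d+1}$ be the zeros of $\mathcal T_{d+1}$. Suppose $u=\sum_{j=0}^du_j\mathcal T_j$ has scalar or vector coefficients, and let $\sigma^2$ be the mean of the numbers $|u(\xi_\nu)|^2$. Discrete orthogonality gives $\sigma^2=|u_0|^2+\frac12\sum_{j\ge1}|u_j|^2$. Hence, for complex $\xi,\xi'$,

$$|u(\xi)-u(\xi')|\le\sigma\sqrt{2d}\;\max_{j\le d}|\mathcal T_j(\xi)-\mathcal T_j(\xi')|.\tag{2.11}$$

Take $d=2T+2$ and $R=3d^{3/2}/\delta$. Use the nodes and weights

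$$\zeta_0=0,\quad\pi_0=1-\delta,\qquad\zeta_\nu=R\xi_\nu,\quad\pi_\nu=\frac\delta{d+1}\quad(1\le\nu\le d+1).$$

Define

$$M(\zeta)=\begin{pmatrix}1&\zeta\\0&1+\zeta^2\end{pmatrix},\qquad M=\bigoplus_{\nu=0}^{d+1}M(\zeta_\nu),\qquad v=\bigoplus_{\nu=0}^{d+1}\sqrt{\pi_\nu}\binom10.$$

With $A,b$ from (2.7) set $\hat A=A\otimes M$ and $\hat b=b\otimes v$. The Frobenius norms of the blocks give $|M|\le\sqrt2(1+R^2)$ and $|M^{-1}|\le\sqrt2$. This proves the bound for the condition number.

(a): We have $Mv=v$ and $|v|=1$. So $|q(\hat A)\hat b|=|q(A)b|$ for every polynomial $q$.

(b): Every available vector is a known linear combination of vectors

$$w(\hat A,\hat A^*)\hat b=w(A,A^*)b\otimes w(M,M^*)v,$$

where $w$ is a word of length at most $T$ in two letters. By (2.10), scalar products are again affine in $G$.

Write $x=\sum_w\mu_w\,w(\hat A,\hat A^*)\hat b$ and $r=\hat b-\hat Ax$. Introduce the polynomials

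$$\varphi_w(\zeta)=(1,0)\,M(\zeta)\,w\big(M(\zeta),M(\zeta)^{\mathsf T}\big)\binom10,\qquad \rho(\zeta)=b-\sum_w\mu_w\varphi_w(\zeta)\,A\,w(A,A^*)b.$$

Their degrees are at most $d$. The component of $r$ belonging to the first coordinate of the $\nu$th summand of $M$ is $\sqrt{\pi_\nu}\,\rho(\zeta_\nu)$. Let $\sigma^2$ be the mean of $|\rho(\zeta_\nu)|^2$ over $\nu\ge1$. Then

$$|r|^2\ge(1-\delta)|\rho(0)|^2+\delta\sigma^2.\tag{2.12}$$

Now evaluate at $\zeta=i=\sqrt{-1}$. We have

$$(1,0)M(i)=(1,i),\qquad(1,i)M(i)=(1,i),\qquad(1,i)M(i)^{\mathsf T}=0.$$

Thus $\varphi_w(i)=0$ if $w$ contains the second letter, and $\varphi_w(i)=1$ otherwise. All terms involving $A^*$ disappear, and $\rho(i)=q(A)b$. Here $q$ is a real polynomial with $q(0)=1$ and degree at most $T+1$, determined by the seed and the $t$ affine evaluations.

This is all that was used in the proof of Theorem 2.1(b). Hence $|\rho(i)|\ge(1-\delta)|b|$ with probability at least $P_m(t)$.

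It remains to compare $\rho(i)$ with $r$. Write $i/R=\cos(\pi/2-i\theta)$, where $0<\theta\le1/R$. For $j\le d$,

$$|\mathcal T_j(i/R)-\mathcal T_j(0)|\le e^{j\theta}-1\le2d/R.$$

By (2.11), $|\rho(i)|\le|\rho(0)|+\delta\sigma$. The Cauchy–Schwarz inequality and (2.12) give

$$|\rho(i)|^2\le\Big(\frac1{1-\delta}+\delta\Big)|r|^2\le\frac{|r|^2}{(1-\delta)^2}.\qquad\blacksquare$$

**COROLLARY 2.1.** *Let $k\ge3$, $C\ge1$ and $0\le\eta<\frac15$. Suppose a one- or two-sided method with $T$ products satisfies (1.2) with probability at least $1-\eta$ for each nonsingular system, of any order.*

(a) *If it uses at most $t$ scalar products, then $t\ge(1-5\eta)\,k(k+1)/2-2$.*

(b) *If it keeps $s$ vectors, then $sT\ge(1-5\eta)\,k(k+1)/2-3$, however many scalar products it uses.*

(c) *If the method is one-sided and the guarantee is assumed only for condition number at most 2, then (a) and (b) hold with $k$ in their right-hand sides replaced by*

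$$m=\left\lfloor\frac k{\lceil8\log_2(5k)+3\log_2(3C)\rceil}\right\rfloor,$$

*provided $m\ge3$.*

*Proof.* (a): Use Theorem 2.2 with $\delta=1/(3C)$ and $\kappa=(5k)^8\delta^{-3}$. Since $C\delta<(1-\delta)^2$, the event in that theorem violates (1.2). Hence $\eta\ge P_k(t)$, which gives the bound.

(b): We can maintain the Gram matrix of the stored vectors. This takes one scalar product initially, at most $s$ after each product, and none after a linear combination. Every scalar product requested by the method can be read from this matrix. So (a) applies with $t=sT+1$.

(c): Argue in the same way from Theorem 2.1 with $\kappa=2$. ∎

Thus, even at condition number 2, a one-sided method with a fixed number of vectors needs at least a constant times $k^2/\log^2k$ products to come within a factor $k^{O(1)}$ of $g_k$.

The restriction $\eta<\frac15$ affects only the constants. A method with success probability $\pi>0$ can be run $\lceil3/\pi\rceil$ times, keeping the smallest residual. Each run costs one additional product and one additional scalar product, and the failure probability falls below $\frac1{20}$.

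The spectrum of the matrix in (2.7) surrounds the origin. In [6, Theorem 2.3] the updates are shown to stay nonsingular when $AH_0$ has a positive definite symmetric part, and one might hope for cheaper methods in that case. The following shows that an arbitrarily small departure from symmetry already forces the full cost.

**THEOREM 2.3.** *Let $k\ge3$, $T\ge1$ and $0<\delta,\varepsilon\le\frac12$. There are a random vector $b$ and a matrix $A=S+F$ with the following properties.*

(a) *$S$ is diagonal with diagonal entries at least 1, $|F|=\varepsilon$, and the condition number of $A$ is at most $25(T+1)^{5/2}/\delta$.*

(b) *Every one-sided method with $T$ products and $t$ scalar products has*

$$|b-Ax|>\frac{g_k(A,b)}{20\,\delta}$$

*with probability at least $P_k(t)$.*

*Consequently, for one-sided methods, (a) and (b) of Corollary 2.1 hold even if the guarantee is assumed only when $A+A^*$ is positive definite.*

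*Proof.* Take $G$, $y_j$ and $B$ as in the proof of Theorem 2.1, with $m=k$, $p=1$ and $\omega=\gamma^{-1}=\sqrt\beta/4$. Put

$$\tau=\varepsilon\omega,\qquad d=T+1,\qquad R=6d^{5/2}/\delta,\qquad\zeta_\nu=-1-R(1-\xi_\nu),$$

where $\xi_1,\dots,\xi_{d+1}$ are the zeros of $\mathcal T_{d+1}$. Note that $\tau\le a/4$. Define

$$E=\tau(B\otimes I)\oplus\operatorname{diag}(\zeta_\nu),\qquad A=I-E,$$

$$b=\Big(\sum_{j=0}^k\omega^je_j\otimes y_{k-j}\Big)\oplus\frac{\delta\tau^k}{\sqrt{d+1}}\big(\zeta_\nu^{-k}\big)_{\nu=1}^{d+1}.$$

(a): We have $|\tau B|=\varepsilon$ and $2\le1-\zeta_\nu\le2+2R$. So the condition number is at most $4+4R\le25d^{5/2}/\delta$.

(b): Scalar products are affine in $G$, as before. A residual has the form $q(E)b$ with $q(1)=1$. Write

$$q(\zeta)=\zeta^k\big(u(\zeta)+\psi(\zeta)\big),\qquad\psi(\zeta)=\sum_{j=1}^kc_j(\tau/\zeta)^j,\qquad c_0=u(0),$$

where $u$ is a polynomial. For $|\zeta|\ge1$ we have $|\psi(\zeta)|\le2\tau|c|\le|c|$.

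If $\deg q\le L$, then by the computation in (2.9) the zeroth block of the first summand of $q(E)b$ is $\tau^k\sum_{j=0}^kc_jy_j$. The second summand has the entries

$$\frac{\delta\tau^k}{\sqrt{d+1}}\big(u(\zeta_\nu)+\psi(\zeta_\nu)\big).\tag{2.13}$$

To bound $g_k$, choose $u=1$ and $c=-z/z_1$, and normalize afterwards. Then $|\psi(\zeta)|\le\frac12$ for $|\zeta|\ge1$, so $q(1)\ge\frac12$. The estimate in Theorem 2.1(a) is unchanged when the order of the $y_j$ and the $c_j$ is reversed. It bounds the first summand by $\delta\tau^k$. By (2.13) the second has length at most $\frac32\delta\tau^k$. Dividing by $q(1)$ gives

$$g_k(A,b)<4\delta\tau^k.\tag{2.14}$$

Now let $q$ belong to the method, so that $\deg u\le d$. Put $\varrho=|q(E)b|/\tau^k$, and let $\sigma^2$ be the mean of the numbers $u(\zeta_\nu)^2$. By (2.5) and (2.6), with probability at least $P_k(t)$,

$$\varrho^2\ge(c_0+c_1)^2+|c|^2.$$

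On this event $|c|\le\varrho$ and $|c_0|\le2\varrho$. By (2.13), also $\delta\sigma\le\varrho+\delta|c|\le2\varrho$.

The points $\zeta=0$ and $\zeta=1$ correspond to $\xi=1+1/R$ and $\xi=1+2/R$. For $j\le d$,

$$1\le\mathcal T_j(1+1/R)\le\mathcal T_j(1+2/R)\le\cosh\frac{2d}{\sqrt R}\le1+\frac{4d^2}R.$$

So (2.11) gives $|u(1)-u(0)|\le\delta\sigma$. Hence

$$1=q(1)\le|c_0|+\delta\sigma+|c|\le5\varrho.$$

Together with (2.14) this proves (b). The last assertion follows as in Corollary 2.1, with $\delta=1/(20C)$. ∎

Many iterations use auxiliary vectors, such as shadow residuals. Fixing them in advance does not help.

**PROPOSITION 2.1.** *Corollary 2.1 remains true if, in each dimension, the method may also use a list of at most $\ell$ vectors. Here $\ell$ is fixed, and the list depends neither on the system nor on the seed.*

*Proof.* Replace the hard system $(A,b)$ by $\big(Q(A\oplus I_\ell)Q^*,\,Q(b\oplus0)\big)$. Choose the orthogonal matrix $Q$ so that the list lies in the image of the second summand.

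Every available vector is then the orthogonal sum of a vector generated from $b$ and a known vector. Scalar products change by known constants, and the residual can only become longer. The value of $g_k$ is unchanged, and so is the condition number in (c). ∎

## 3. ON IMPLEMENTATION

The bounds are attained by computing the Gram matrix of the Krylov sequence in strips. Let $s\ge3$ and $w=s-2$. We keep $b$, a working vector, and a strip of $w$ vectors.

**1°** For $j=0,\dots,\lceil k/w\rceil-1$, start from $A^{jw}b$, which is $b$ or the last vector of the preceding strip. Generate $A^{jw+1}b,\dots,A^kb$, and store the first $w$ of these as the new strip. Take the scalar products of each generated vector with the vectors of the new strip stored so far. When $j=0$, take its scalar product with $b$ too.

**2°** From these numbers find $\mu_1,\dots,\mu_k$ minimizing $|b-\sum_l\mu_lA^lb|$.

**3°** Form $x=\sum_l\mu_lA^{l-1}b$ by Horner's rule.

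This gives (1.2) with $C=1$. It uses $k(k+3)/2$ scalar products, which exceeds the lower bound in (1.3) by only $k+2$. Step 1° takes $\sum_j(k-jw)\le k+k^2/(2w)$ products, and step 3° takes $k-1$.

Let $T_*$ be the least number of products with which a method keeping $s$ vectors can guarantee (1.2) for every system. For $k,s\ge3$ and every $C\ge1$ we have proved

$$\frac{k(k+1)-6}{2s}\le T_*\le\frac{k^2}{2(s-2)}+2k.\tag{3.1}$$

In particular $sT_*\sim k^2/2$ when $s\to\infty$ and $s/k\to0$. The monomial basis makes steps 1°–3° numerically unattractive; they serve only to show that the count is sharp.

The restriction to the operations (i)–(iii) cannot simply be dropped. Sketched GMRES [10] applies a random matrix with $O(k)$ rows to the coordinates of the Krylov vectors. If this matrix is applied without being stored, the sketches can replace step 1°. In exact arithmetic this gives (1.2) with a constant $C$ and high probability, using a bounded number of vectors and fewer than $2k$ products. By Corollary 2.1, no choice of coefficients in a coordinate-free method, random or not, can do the same.

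Our results compare a method with GMRES for the same right-hand side, and the hard right-hand sides are special. They do not rule out cheap methods that match a worst-case estimate for GMRES. Two further questions remain open here. One is whether the factor $\log^2k$ is needed at bounded condition number. The other is whether the quadratic bound on scalar products survives when auxiliary vectors are drawn at random after the system has been fixed.
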